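# The Flagged-Query Complexity of Evading Classifiers with a Convex Negative Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter that detects abuse usually also penalizes it, so an adversary who probes the filter pays mainly for the queries that are flagged. Debenedetti, Carlini and Tramèr (2024) posed the open problem of designing evasion attacks that are efficient under this accounting. We determine how efficient they can be when the unflagged instances form a convex set in $\mathbb R^D$, with no smoothness assumption. The goal is an evading instance of cost within $1+\epsilon$ of optimal, for small $\epsilon\le 1/D$ and polynomially conditioned instances.

If unflagged queries are free, $\Theta(D\log(1/\epsilon))$ flagged queries are necessary and sufficient. If the adversary may issue $2^\lambda\ge D$ queries per flag, the answer is $D\log(1/\epsilon)(1+D/\lambda)$ up to a factor of $O(\log D)$. For intersections of $m\le D$ halfspaces it is $\Theta(m+mD\log(1/\epsilon)/\lambda)$. Thus harmless queries can reduce the number of flags from nearly quadratic to nearly linear in $D$, but it takes exponentially many of them to do so.

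**Keywords:** Query Algorithms, Evasion, Asymmetric Query Costs, Adversarial Learning

## 1 Introduction

Filters for spam, malware and harmful content do more than label their inputs. An account whose submissions are repeatedly flagged is throttled or closed, while accepted submissions attract little attention. A spammer who tests variants of a message can therefore afford many accepted variants and only a few rejected ones. For the defender, the question is how many rejections any successful search must cause.

The theory of near-optimal evasion begun by Lowd and Meek (2005) and extended by Nelson et al. (2010) charges every query equally. Debenedetti et al. (2024) argued for counting flagged queries separately. They gave attacks that save some flags, sometimes at a very large price in unflagged queries, and left the design of more effective attacks open. We address their problem for classifiers with a convex negative class. This family includes anomaly detectors that accept an ellipsoid or a superlevel set of a log-concave density, as well as banks of linear filters that must all be passed.

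Our starting point is the multi-line search of Nelson et al. It probes many directions at a common level, stops at the first dissenting response, and uses convexity to turn unanimous responses into a statement about a whole ball. Nelson et al. showed that this needs exponentially many directions for a Euclidean ball. In their setting the unanimous responses are flags. With the labels exchanged they are the cheap responses, and the single flag that ends the search reveals a supporting hyperplane. Running the search on blocks of coordinates gives a whole range of trade-offs, which we show to be optimal or nearly so.

After discussing earlier work, we define the model in Section 2. Section 3 gives algorithms and lower bounds for Euclidean cost, and Section 4 treats $\ell_p$ costs. Section 5 states what remains open. The longer proofs are in the appendices.

### 1.1 Related Work

Debenedetti et al. (2024) replace binary search by a line search from the negative side, so that measuring one distance costs one flag. They analyze the resulting gradient estimator for smooth boundaries. Salmani et al. (2025) tune both the univariate search and the gradient estimator to a given price ratio, assuming local linearity for the latter. Our results go further in three ways.

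- We guarantee global near-optimality for convex negative classes, including those with corners.
- One flag can reveal a whole block of gradient coordinates. With free negative queries we need $O(D\log(1/\epsilon))$ flags. The best earlier bound we know for this family is the $\tilde O(D^2)$ bound on all queries of Lee, Sidford and Vempala (2018).
- We prove lower bounds on flags for all randomized strategies. One of them holds however many negative queries are made.

Existing lower bounds for convex optimization count all queries, so they do not limit flags once the total budget is large. They include the $\Omega(D\log(1/\epsilon))$ bound of Nemirovski and Yudin (1983; see also Braun et al., 2017), and the nearly quadratic bounds of Kerger (2026) for deterministic value queries and Vempala (2026) for randomized membership queries.

Our first lower bound adapts the nested functions of Nemirovski and Yudin so that every informative query risks a flag. Our second uses a hard family and a product structure like Kerger's. We analyze it with the entropy power inequality, as is done in multiterminal source coding (Oohama, 1998).

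Our algorithms also use the local linearization of Lee et al. (2018), shallow cuts (Grötschel et al., 1988), the method of Kelley (1960), and a matching pursuit update (Mallat and Zhang, 1993). Outcome-dependent query costs appear earlier in pricing (Kleinberg and Leighton, 2003) and active learning (Sabato et al., 2013).

## 2 Problem Setup

A deterministic classifier divides $\mathbb R^D$, $D\ge2$, into a positive class and a negative class $K$. The adversary may query any point. A query is *flagged* if it lies outside $K$.

We assume that $K$ is closed and convex. For a convex *positive* class, the exponential Euclidean lower bound of Nelson et al. already counts only positive responses.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball and $\mathbf e_j$ for the coordinate vectors. Logarithms are to base 2.

### 2.1 Adversarial Cost

Place the adversary's desired instance at the origin, so that $0\notin K$. The *minimal adversarial cost* is $\rho=\min_{x\in K}\|x\|$. Following Nelson et al., for $0<\epsilon<1$ an *$\epsilon$-IMAC* is a point $x\in K$ with $\|x\|\le(1+\epsilon)\rho$.

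The adversary knows a negative instance $x^-$, scaled so that $\|x^-\|=1$, and a number $\kappa\ge1$ such that
$$\rho\ge1/\kappa,\qquad x^-+\mathbb B/\kappa\subseteq K. \tag{1}$$
Put $L=\log(2\kappa/\epsilon)$. Let $\mathcal F_\infty$ be the family of all such instances, and let $\mathcal F_m$ contain those where $K$ is an intersection of at most $m$ halfspaces.

### 2.2 Flagged-Query Complexity

A *$(k,N)$-strategy* for a family is a randomized algorithm that stops querying once it has received $k$ flags or made $N$ queries, and that outputs an $\epsilon$-IMAC with probability at least $2/3$ on every instance. For $N=\infty$ we require only that it halt almost surely. Computation between queries is not charged.

For $1\le\lambda\le\infty$ and $1\le m\le\infty$, define
$$\Phi_m(\lambda)=\min\{k\ge1:\ \mathcal F_m\text{ has a }(k,2^\lambda k)\text{-strategy}\}.$$
The case $\lambda=\infty$ is the flags-only cost on which Debenedetti et al. mainly focus.

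We say that a procedure has *price* $O(F)$ if it uses $O(F)$ flags and $O(2^\lambda F)$ queries in expectation. By Markov's inequality, an almost surely correct algorithm of price $O(F)$ gives $\Phi_m(\lambda)=O(F)$. We prove upper bounds for finite $\lambda$. The case $\lambda=\infty$ follows by taking $\lambda$ large.

## 3 Evasion with Few Flagged Queries

We first estimate a subgradient with few flags, and then use this estimate to search for an $\epsilon$-IMAC.

### 3.1 Multi-Line Search from the Negative Side

Let $h$ be convex on $\mathbb R^D$, with $0\le h(0)\le M$ for a known $M\ge1$. Let $g$ be a subgradient at $0$ with $\|g\|\le1$. A *probe* $(u,t)$ is flagged if $h(u)>t$. Fix an accuracy $0<\delta\le2^{-8}$ and put $\nu=\delta^3/(3\sqrt D)$.

We may assume $\lambda\ge24$, since running with $\lambda=24$ changes only constants. Set
$$\lambda'=\min\{\lambda,\,6D\log(1/\delta)\},\qquad b=\min\{D,\lfloor\lambda'/24\rfloor\},\qquad \eta=2^{-\lambda'/(6b)}.$$
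Split the coordinates into $n=\lceil D/b\rceil$ blocks of size at most $b$. For each block, take an $\eta$-net $W$ of its unit sphere with $|W|\le(3/\eta)^b$.

We begin by locating $h(0)$ in $[0,M]$. Divide the current interval into $\lfloor2^\lambda\rfloor$ equal parts, and probe $(0,t)$ at the division points from the top down, stopping at the first flag. This identifies a part containing $h(0)$. Repeating gives $\hat c\in[h(0),h(0)+\nu]$ at price $O(1+\log(M/\nu)/\lambda)$.

**Algorithm 1** (Sweep)

```
compute ĉ as above;  ĝ ← 0
for each block, with net W:
    τ ← 1/√n
    loop:
        scan: probe (u, ĉ + ĝ·u + τ) for u in W, stopping at the first flag
        if some u was flagged:   ĝ ← ĝ + τu
        else if τ > δ/(2√n):     τ ← (1 − η²)τ
        else:                    exit loop
return (ĉ, ĝ)
```

A scan with no flag confines the block's error to a ball. If a flag then occurs at a slightly lower level $\tau$, the error lies in a small cap of that ball, and the update removes almost all of it.

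**Lemma 1.** *If Sweep halts, then $\|\hat g-g\|\le\delta$. If in addition*
$$h(u)\le h(0)+g\cdot u+\nu\qquad\text{for all }u\in\mathbb B, \tag{2}$$
*then it does halt, after $O(F)$ flags and $O(2^\lambda F)$ probes, where*
$$F=1+\frac{D\log(1/\delta)+\log(M/\nu)}{\lambda}.$$

Appendix A contains the proof.

### 3.2 Supporting Halfspaces

In this subsection we choose affine coordinates in which $\mathbb B\subseteq K$, and define the truncated gauge
$$\gamma(x)=\max\big\{\tfrac12,\ \inf\{t>0:x/t\in K\}\big\}.$$
It is convex and 1-Lipschitz, with $\gamma(0)=1/2$ and $K=\{\gamma\le1\}$. For $t\ge1/2$, we have $\gamma(x)>t$ exactly when the query $x/t$ is flagged. For $t<1/2$ the inequality always holds. So a probe of $\gamma$ takes at most one query, which is flagged only if the probe is.

A *tangent* of $\gamma$ is its affine approximation at a point of differentiability. If $K$ is an intersection of $m$ halfspaces, $\gamma$ has at most $m+1$ tangents.

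**Lemma 2.** *Let $R\ge1$, $0<\xi<1$ and $y\in R\mathbb B$. At price $O(1+D\log(2R/\xi)/\lambda)$ one can find an affine function $q$ such that, almost surely, for some tangent $q^*$,*
$$q^*-\xi\le q\le q^*\le\gamma\ \text{ on }R\mathbb B,\qquad q(y)\ge\gamma(y)-\xi.$$

**Proof.** Put $\delta=\xi/(256R)$, $a=\xi/(4\sqrt D)$, $s=a\nu/(2D^2)$ and $r=s\sqrt D$. Draw $z$ uniformly from $y+[-a,a]^D$. Almost surely $\gamma$ has a tangent $q^*$ at $z$. Since $\|z-y\|\le\xi/4$, we have $q^*(y)\ge\gamma(y)-\xi/2$.

For a 1-Lipschitz function $\phi$ on $\mathbb R$,
$$\int_{-a}^a[\phi(t+r)+\phi(t-r)-2\phi(t)]\,dt=\int_0^r[\phi(a+t)-\phi(a+t-r)-\phi(t-a)+\phi(t-a-r)]\,dt\le2r^2.$$
Hence the nonnegative quantities $\Delta_j=\gamma(z+r\mathbf e_j)+\gamma(z-r\mathbf e_j)-2\gamma(z)$ satisfy
$$\mathbb E\sum_j\Delta_j\le Dr^2/a=s\nu/2.$$
With probability at least $1/2$, all of them are at most $s\nu$. In that case the nonnegative convex function $\gamma-q^*$ is at most $s\nu$ at the points $z\pm r\mathbf e_j$. The same bound then holds on their convex hull, which contains $z+s\mathbb B$. Thus $h(u)=\gamma(z+su)/s$ satisfies (2), with $g=\nabla\gamma(z)$.

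Run Sweep on $h$ with $M=(R+1)/s$. If it exceeds the bounds of Lemma 1, restart with a fresh $z$. The expected number of attempts is at most 2. Since $\log(M/\nu)=O(\log(2DR/\xi))$, the price is as claimed.

Whenever Sweep halts, the function $s\hat c+\hat g\cdot(x-z)$ is within $s\nu+3R\delta\le\xi/4$ of $q^*$ on $R\mathbb B$. Subtracting $\xi/4$ gives $q$. ∎

### 3.3 $\epsilon$-IMAC Search for a Convex Negative Class

We maintain a convex search region $P$ and an ellipsoid $E\subseteq K\cap P$. Replacing $E$ as $P$ shrinks keeps the accuracy required of Lemma 2 independent of $\epsilon$.

Let $y$ and $\Sigma$ be the mean and covariance of the uniform distribution on $P$, and write $\sigma_a=\sqrt{a^\top\Sigma a}$. We use two facts about convex bodies.

- **(F1)** $y+\Sigma^{1/2}\mathbb B\subseteq P\subseteq y+(D+1)\Sigma^{1/2}\mathbb B$ (Kannan et al., 1995).
- **(F2)** For $a\ne0$ and $t\ge0$, the halfspace $\{a\cdot(x-y)\ge t\sigma_a\}$ contains at least a fraction $1/e-t$ of the volume of $P$ (Bertsimas and Vempala, 2004).

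**Algorithm 2** (Convex Search)

```
P ← 2B;  E ← x⁻ + B/κ;  R ← max{3κ, 20D²};  ξ ← 1/(100D)
repeat ⌈8DL⌉ times:
    compute y and Σ for P
    query the 2D points y ± Σ^(1/2) e_j / 10, stopping at the first flag
    if none was flagged:
        record y;  E ← y + Σ^(1/2) B / (10√D)
        P ← P ∩ {x : y·(x − y) ≤ σ_y / 10}                (cost cut)
    else, with z the flagged point:
        get q from Lemma 2 at z, in coordinates where E is the unit ball
        P ← P ∩ {x : q(x) ≤ 1}                            (class cut)
return the recorded point of least norm
```

**Theorem 3.** *Algorithm 2 almost surely returns an $\epsilon$-IMAC, and*
$$\Phi_\infty(\lambda)=O\!\left(DL\Big(1+\frac{D\log(D\kappa)}{\lambda}\Big)\right).$$

**Proof.** We claim that $E\subseteq K\cap P$ throughout, and that $P$ lies in the $R$-fold dilation of $E$ about its center. Initially this follows from (1). At a cost cut, the new $E$ lies in the convex hull of the $2D$ negative queries and survives the cut, and (F1) gives the remaining inclusions. A class cut removes no point of $K\cap P$, because $q\le\gamma$ on $P$. This proves the claim and shows that recorded points lie in $K$.

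Next, every cut removes at least $1/6$ of the volume. For a cost cut this is (F2). For a class cut, let $o$ be the center of $E$ and let $a$ be the gradient of $q$ in the original coordinates. Both $o$ and $z$ lie in $P$, with $q(o)\le1/2$ and $q(z)>1-\xi$. By (F1),
$$0.49\le a\cdot(z-o)\le2(D+1)\sigma_a\le3D\sigma_a,$$
so $\xi\le\sigma_a/10$. Every surviving point $x$ therefore satisfies
$$a\cdot(x-y)=q(x)-q(z)+a\cdot(z-y)\le\xi+\sigma_a/10\le\sigma_a/5.$$
By (F2), the cut removes a fraction at least $1/e-1/5>1/6$.

Let $x^*$ be the point of $K$ with norm $\rho$, and put $\theta=\epsilon/(2\kappa)$. The ball $(1-\theta)x^*+\theta(x^-+\mathbb B/\kappa)$ lies in $K\cap2\mathbb B$ and has radius $\epsilon/(2\kappa^2)$. Its points have norm at most $\rho+2\theta\le(1+\epsilon)\rho$.

Since $(5/6)^4<1/2$, the final $P$ has less volume than this ball. Some point $x$ of the ball was therefore removed, necessarily by a cost cut. The point recorded at that cut has $\|y\|<\|x\|$, so it is an $\epsilon$-IMAC.

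Each round uses one call to Lemma 2 at most, together with at most $2D$ further queries and one further flag. Its price is $O(1+D\log(D\kappa)/\lambda)$. ∎

When $K$ has few facets, fewer rounds suffice.

**Theorem 4.** *For finite $m$, $\ \Phi_m(\lambda)=O\big(m(1+DL/\lambda)\big)$.*

**Proof.** Apply Lemma 2 in coordinates where $x^-+\mathbb B/\kappa$ is the unit ball, with $R=2\kappa$ and $\xi=\epsilon/(2\kappa)$. We describe the algorithm in the original coordinates.

In round $i$, let $y_i$ be the point of least norm in $\{x\in\mathbb B:q_j(x)\le1\text{ for all }j<i\}$. This set contains $x^*$, so $\|y_i\|\le\rho$. Obtain $q_i$ at $y_i$, and stop if $q_i(y_i)\le1+\xi$.

If $q_i^*=q_j^*$ for some $j<i$, then
$$q_i(y_i)\le q_j^*(y_i)\le q_j(y_i)+\xi\le1+\xi.$$
So we stop within $m+2$ rounds, each of price $O(1+DL/\lambda)$. On stopping, $\gamma(y_i)\le1+2\xi$. The point $(y_i+2\xi x^-)/(1+2\xi)$ then lies in $K$ and has norm at most $\rho+2\xi\le(1+\epsilon)\rho$. ∎

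### 3.4 Lower Bounds

The two terms in these upper bounds reflect different obstacles. The first is that some classifiers cannot be explored without risking a flag at every informative step. Below, $c$ and $\epsilon_0$ are positive absolute constants.

**Theorem 5.** *Let $\epsilon\le\epsilon_0$, $\kappa\ge8\sqrt D$ and $1\le m\le\infty$. Every $(k,\infty)$-strategy for $\mathcal F_m$ with $k\ge 1$ has*
$$k\ge c\min\{m,\ D\log(1/\epsilon)\}.$$

The second obstacle is that each flag carries limited information, while the adversary must learn about many facets separately even though it outputs only one point.

**Theorem 6.** *Under the same assumptions, let $r=\min\{m,\lfloor D/2\rfloor\}$. Every $(k,N)$-strategy for $\mathcal F_m$ with $1\le k\le N<\infty$ has*
$$k\log\frac{eNr}{k}\ge c\,rD\log(1/\epsilon).$$

The proofs are in Appendices B and C. Substituting $N=2^\lambda k$ and comparing with Theorems 3 and 4 gives our main result.

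**Corollary 7.** *Let $8\sqrt D\le\kappa\le D^{O(1)}$, $\epsilon\le\min\{\epsilon_0,1/D\}$ and $\lambda\ge\log D$.*

1. *For every $1\le m\le\infty$, $\ \Phi_m(\infty)=\Theta(\min\{m,D\log(1/\epsilon)\})$.*
2. *For $m\le D$, $\ \Phi_m(\lambda)=\Theta\big(m+mD\log(1/\epsilon)/\lambda\big)$.*
3. *For general convex negative classes,*
$$\Omega\Big(1+\frac D\lambda\Big)\ \le\ \frac{\Phi_\infty(\lambda)}{D\log(1/\epsilon)}\ \le\ O\Big(1+\frac{D\log D}{\lambda}\Big).$$

In particular, a strategy for $\mathcal F_\infty$ with $N/k$ polynomial in $D$ needs $\Omega(D^2\log(1/\epsilon)/\log D)$ flags. Coming within a constant factor of the minimum $\Theta(D\log(1/\epsilon))$ requires $2^{\Omega(D)}$ queries per flag as $D$ grows. Conversely, $D^{O(D)}$ queries per flag suffice, however small $\epsilon$ is.

## 4 General $\ell_p$ Costs

Nelson et al. found that a convex positive class is easy to evade under $\ell_1$ cost and hard under $\ell_2$ cost. Our bounds for a convex negative class show no such dependence on the norm. We keep the Euclidean promise (1), but now define an $\epsilon$-IMAC using $\|\cdot\|_p$.

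**Theorem 8.** *Let $1\le p\le\infty$ and $D\ge3$. Under $\ell_p$ cost, the bound of Theorem 3 holds with $L=\log(2D\kappa/\epsilon)$. If $\epsilon\le\epsilon_0/3$ and $\kappa\ge32D/\epsilon$, then Theorems 5 and 6 hold for $\mathcal F_\infty$, with a smaller $c$.*

**Proof.** For the upper bound, start Algorithm 2 from $P=2\sqrt D\,\mathbb B$, which contains an $\ell_p$ minimizer, and take $R=\max\{3\sqrt D\kappa,20D^2\}$. Use a subgradient of $\|\cdot\|_p$ at $y$ as the normal of each cost cut. The proof of Theorem 3 then applies with $\theta=\epsilon/(2\sqrt D\kappa)$ and $O(D\log(2D\kappa/\epsilon))$ rounds.

For the lower bounds, take a Euclidean instance $K\subset\mathbb R^{D-1}$ with parameter $\kappa_0=8\sqrt D$. Put $\mu=\epsilon/\sqrt D$ and
$$K'=\{(t,\mu x):x\in K,\ t\ge\|x\|\}.$$
This convex set contains the ball of radius $\mu/\kappa_0$ about $(3,\mu x^-)$, and its distance from the origin is at least $1/\kappa_0$. After scaling, it satisfies (1) with parameter $4\kappa_0/\mu=32D/\epsilon$.

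On $K'$ we have $t\le\|(t,\mu x)\|_p\le(1+\epsilon)t$. An $\epsilon$-IMAC of $K'$ therefore gives a point $x\in K$ with $\|x\|\le(1+\epsilon)^2\rho\le(1+3\epsilon)\rho$. A query to $K'$ is answered by at most one query to $K$, which is flagged only if the original is. Now apply Theorems 5 and 6 with accuracy $3\epsilon$. ∎

## 5 Conclusions and Future Work

We have bounded the number of flags needed to evade a classifier with a convex negative class. The bounds match up to constants when negative queries are free. They also match for intersections of at most $D$ halfspaces whenever the adversary has at least $D$ queries per flag. In the worst case, a limit on flags protects against near-optimal evasion even if the adversary is arbitrarily patient. Adding a polynomial limit on total traffic raises the required number of flags by nearly a factor of $D$.

Some questions remain. For general convex classes our bounds differ by up to a factor of $\log D$ when $\log D\le\lambda<D\log D$, and by up to another such factor for smaller $\lambda$. We have not bounded running time. Our lower bounds concern worst-case classifiers and near-optimal evasion, so they do not certify any particular filter. Finally, the flagged-query complexity of non-convex classes, such as those of general neural networks, is not addressed here.

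## References

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

E. Debenedetti, N. Carlini and F. Tramèr. Evading black-box classifiers without breaking eggs. *SaTML*, 2024. arXiv:2306.02895.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.

J. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 1960.

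P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.

S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 1993.

B. Nelson, B. Rubinstein, L. Huang, A. Joseph, S. Lee, S. Rao and J. D. Tygar. Query strategies for evading convex-inducing classifiers. arXiv:1007.0484, 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 1998.

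S. Sabato, A. Sarwate and N. Srebro. Auditing: Active learning with outcome-dependent query costs. *NIPS*, 2013.

M. Salmani, A. Abdollahpoorrostam and S.-M. Moosavi-Dezfooli. Rewriting the budget: A general framework for black-box attacks under cost asymmetry. arXiv:2506.06933, 2025.

A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

## Appendix A. Proof of Lemma 1

We first check that $\delta\le\eta\le1/16$. The upper bound holds because $\lambda'\ge24b$. If $b=D$, the lower bound follows from the definition of $\lambda'$. Otherwise $b\ge\lambda'/48$, so $\eta\ge2^{-8}\ge\delta$.

Every level satisfies $\tau\ge\delta/(3\sqrt n)$, and hence $\nu\le\eta^2\tau$. Let $w$ be the restriction of $g-\hat g$ to the current block.

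**Correctness.** An unflagged probe gives
$$h(0)+g\cdot u\le h(u)\le\hat c+\hat g\cdot u+\tau,$$
so $w\cdot u\le(1+\eta^2)\tau$. Some $u\in W$ has $w\cdot u\ge(1-\eta^2/2)\|w\|$. A scan with no flag therefore certifies that
$$\|w\|\le(1+2\eta^2)\tau. \tag{3}$$
At the last level this is at most $\delta/\sqrt n$. Summing squares over the blocks gives $\|\hat g-g\|\le\delta$.

**Flags.** Now assume (2). A flagged probe gives $w\cdot u>\tau-\nu\ge(1-\eta^2)\tau$, so the update satisfies
$$\|w-\tau u\|^2\le\|w\|^2-(1-2\eta^2)\tau^2. \tag{4}$$
In particular, $\|w\|$ never increases. At the initial level $\tau=1/\sqrt n$, each flag reduces $\|g-\hat g\|^2$ by at least $1/(2n)$. There are thus at most $2n$ such flags over all blocks.

At any later level $\tau$, inequality (3) for the preceding level gives $\|w\|\le(1+4\eta^2)\tau$. After a flag at level $\tau$, (4) gives
$$\|w\|^2\le\big((1+4\eta^2)^2-1+2\eta^2\big)\tau^2\le11\eta^2\tau^2.$$
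The next flag in this block, at level $\tau'$, requires $(1-\eta^2)\tau'\le\|w\|$. Hence $\tau'\le4\eta\tau\le\sqrt\eta\,\tau$.

The levels span a ratio of at most $3/\delta$, and $\eta\ge\delta$. The total number of flags in the scans is therefore
$$O\Big(n\,\frac{\log(1/\delta)}{\log(1/\eta)}\Big)=O\Big(\frac{D\log(1/\delta)}{\lambda'}\Big)=O(F).$$

**Probes.** Each scan ends with a flag or completes a level. Over all blocks there are $O(n\eta^{-2}\log(1/\delta))=O(\eta^{-3}F)$ levels. A scan makes at most $(3/\eta)^b\le\eta^{-2b}$ probes, so the total is $O(\eta^{-5b}F)=O(2^\lambda F)$. The computation of $\hat c$ fits within the same bounds. ∎

## Appendix B. Proof of Theorem 5

The case $m=1$ is trivial. Otherwise put
$$n=\Big\lfloor\frac{\min\{m,D\}}2\Big\rfloor,\qquad J=\min\Big\{\Big\lfloor\frac m{2n}\Big\rfloor,\ \Big\lfloor\log_8\frac1{28\sqrt\epsilon}\Big\rfloor\Big\}.$$
For small $\epsilon_0$ we have $J\ge1$ and $nJ=\Omega(\min\{m,D\log(1/\epsilon)\})$. We show that $k\ge nJ/12$.

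**The classifier.** Draw independent uniform signs $\zeta_{ij}$ for $i\le n$ and $j\le J$. Define
$$c_{ij}=\sum_{l\le j}\zeta_{il}4^{-l},\qquad V_{ij}(v)=2^{-j}\Big(|v-c_{ij}|-\frac{4^{-j}}3\Big),\qquad \psi_i=\frac{8^{-J}}3+\max_{j\le J}V_{ij},$$
with $c_{i0}=0$. Each $\psi_i$ is convex and $\frac12$-Lipschitz. Since $|c_{iJ}-c_{ij}|\le(4^{-j}-4^{-J})/3$,
$$\psi_i(c_{iJ})=0,\qquad\psi_i(v)\ge2^{-J}|v-c_{iJ}|. \tag{5}$$

Write the first $2n$ coordinates as $(s,u)\in\mathbb R^n\times\mathbb R^n$, and leave the others unconstrained. With $H=\epsilon^{-1/2}$, let
$$K=\{s_i\ge H+\psi_i(u_i)\text{ for all }i\}.$$
This is an intersection of $2nJ\le m$ halfspaces, and $nH^2\le\rho^2\le nH^2+n$. Since $\psi_i(0)\le1/6$, it contains the ball of radius $H/4$ about $x^-=(2H\mathbf1,0)$. After scaling, (1) holds with parameter $8\sqrt n\le\kappa$.

**What an $\epsilon$-IMAC reveals.** Say that an output *misses* $i$ if $|u_i-c_{iJ}|\ge4^{-J}$. By (5), this implies $\psi_i(u_i)\ge8^{-J}$. An $\epsilon$-IMAC satisfies
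$$nH^2+2H\sum_i\psi_i(u_i)\le(1+3\epsilon)(nH^2+n)\le nH^2+7n.$$
Thus $\sum_i\psi_i(u_i)\le3.5\sqrt\epsilon\,n\le8^{-J}n/8$, and it misses at most $n/8$ indices. For a valid strategy it follows that
$$\mathbb E[\text{number of misses}]\le\frac23\cdot\frac n8+\frac n3=\frac{5n}{12}. \tag{6}$$

**Every informative query risks a flag.** Fix $\zeta_{i1},\dots,\zeta_{i,j-1}$ and put $\Delta=|v-c_{i,j-1}|$. For every $l>j$ and every choice of the remaining signs,
$$V_{il}(v)\le2^{-j-1}\Big(\Delta+\tfrac43\,4^{-j}\Big)\le2^{-j}\Big(\Delta+\tfrac23\,4^{-j}\Big)=\max_{\zeta_{ij}=\pm1}V_{ij}(v). \tag{7}$$
Say that $(i,j)$ *rejects* a query if $s_i<H+8^{-J}/3+V_{ij}(u_i)$. A query is flagged exactly when some pair rejects it.

We answer queries while exposing the signs of each index $i$ in order, and only as needed. If an already exposed pair rejects the query, answer "flagged". Otherwise, do the following for each $i$ in turn.

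1. Let $(i,j)$ be the first unexposed pair. If there is none, or if neither value of $\zeta_{ij}$ would make it reject, move to the next $i$.
2. Otherwise expose $\zeta_{ij}$. If $(i,j)$ rejects, answer "flagged" and stop. If it does not, return to step 1.

If all indices are passed, answer "negative". By (7) the answers are correct. Given the history and the strategy's random bits, the unexposed signs remain independent and uniform.

Each exposure ends its query with a flag with conditional probability at least $1/2$. Hence the total number $X$ of exposures satisfies $\mathbb EX\le2k$.

At most $X/J$ indices have their last sign exposed. For any other index, the two values of the last sign give values of $c_{iJ}$ that are $2\cdot4^{-J}$ apart. That index is therefore missed with conditional probability at least $1/2$. So
$$\mathbb E[\text{number of misses}]\ge\frac12\Big(n-\frac{2k}J\Big).$$
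Comparing with (6) gives $k\ge nJ/12$. ∎

## Appendix C. Proof of Theorem 6

**The classifier.** Put $n=D-r$, so that $n\ge r$ and $n\ge D/2$. Let $G$ be an $r\times n$ matrix with independent standard Gaussian rows $g_1,\dots,g_r$. Set $\theta=\epsilon^{1/4}$, $\beta=\theta/(5\sqrt n)$ and $A=\beta G$, and define
$$K=\{(s,u)\in\mathbb R^r\times\mathbb R^n:\ s+Au\ge\mathbf1\}.$$
The operator norm satisfies $\Pr[\|G\|>\sqrt r+\sqrt n+t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=3$ shows that $\|A\|\le\theta$ with probability at least $0.98$. Call such a matrix *good*.

Let $u_0=A^\top\mathbf1$. For $(s,u)\in K$ we have $\|s\|^2\ge2\,\mathbf1\cdot s-r\ge r-2u_0\cdot u$, and so
$$\|(s,u)\|^2\ge r-\|u_0\|^2+\|u-u_0\|^2. \tag{8}$$
For good $A$ this gives $\rho^2\ge(1-\theta^2)r\ge r/4$. Also, $K$ then contains the ball of radius $1/2$ about $x^-=(2\cdot\mathbf1,0)$. After scaling, (1) holds with parameter $4\sqrt r\le\kappa$.

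**What an $\epsilon$-IMAC reveals.** The points $(\mathbf1,0)$ and $(\mathbf1-Au_0,u_0)$ lie in $K$. For good $A$ they give
$$\rho^2\le r,\qquad\rho^2\le r-\|u_0\|^2+\|Au_0\|^2\le r-\|u_0\|^2+\epsilon r.$$
An $\epsilon$-IMAC has squared norm at most $\rho^2+3\epsilon r$. By (8), it satisfies $\|u-u_0\|^2\le4\epsilon r$.

Let $Z=r^{-1/2}\sum_ig_i$, a standard Gaussian vector in $\mathbb R^n$. Then $u_0=\beta\sqrt r\,Z$, so the estimate $\hat Z=u/(\beta\sqrt r)$ satisfies
$$\|\hat Z-Z\|\le10\,\epsilon^{1/4}\sqrt n. \tag{9}$$
Run the strategy on every $G$, enforcing its budgets and assigning an arbitrary output if it gives none. Event (9) has probability at least $0.98\cdot\frac23>\frac12$. Fix the strategy's random bits so that this remains true.

**The transcript is short.** Let $T$ list the positions of the flagged queries and, for each, the first violated row. Then $T$ determines all responses, all queries and the output. It takes at most
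$$\sum_{j\le k}\binom Nj r^j\le(eNr/k)^k$$
values, so its entropy satisfies $H(T)\le k\log(eNr/k)$.

**Only a $1/r$ share of it concerns $Z$.** A negative response says that each row satisfies one inequality. A flag with index $i$ says that the rows before $i$ satisfy theirs and that row $i$ does not. Each event $\{T=t\}$ is therefore a product of conditions on single rows, and the rows are independent given $T$.

For each $t$ of positive probability, the conditional densities of the rows are bounded and have finite variance. Their differential entropies, denoted $\mathsf h$, are thus finite. The entropy power inequality (Stam, 1959) states that independent vectors $X_i\in\mathbb R^n$ satisfy
$$2^{2\mathsf h(\sum_iX_i)/n}\ge\sum_i2^{2\mathsf h(X_i)/n}.$$
With the AM–GM inequality this gives $\mathsf h(r^{-1/2}\sum_iX_i)\ge\frac1r\sum_i\mathsf h(X_i)$. Applying it conditionally on $T$,
$$\mathsf h(Z\mid T)\ge\frac{\mathsf h(G\mid T)}r=\frac{\mathsf h(G)-H(T)}r=\mathsf h(Z)-\frac{H(T)}r.$$
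Hence
$$I(Z;T)\le H(T)/r. \tag{10}$$

**Conclusion.** A ball of radius $a\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi e)^{n/2}a^n$, and so has Gaussian measure at most $(a\sqrt e)^n$. If $Z$ and $T$ were independent, (9) would thus have probability at most $(17\epsilon^{1/4})^n$. Under their actual joint law it has probability at least $1/2$. The data processing inequality, applied to the indicator of (9), gives
$$I(Z;T)\ge\frac n2\log\frac1{17\epsilon^{1/4}}-1\ge c\,D\log(1/\epsilon)$$
for $\epsilon\le\epsilon_0$. Combining this with (10) and the bound on $H(T)$ proves the theorem. ∎
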